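\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Rank}{Rank}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Herm}{\mathbb{H}}
\newcommand{\fl}{\mathcal{E}}
\newcommand{\fllin}{\mathcal{E}_{\mathrm{lin}}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\bB}{\mathbf{B}}

\title{On the error floor of regularization in informationally incomplete quantum detector tomography}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Quantum detector tomography (QDT) with $M<d^2$ fixed probe states in dimension $d$ is informationally incomplete, and the mean squared error of a regularized estimate then usually tends to a positive constant. In this paper, we ask how small the worst case of this error floor over $n$-outcome detectors can be made. We first consider estimators that become affine in the limit of many copies, such as regularized least squares with fixed positive definite kernels. For every $M$, we determine their optimal floor up to a factor $5/4$ and an additive constant. For $M=(d-r)^2$ with $r\le\varepsilon_n d$, where $\varepsilon_n>0$ depends only on $n$, we prove that it equals $2r(1-1/n)$. This value is attained by Tikhonov regularization with probe states confined to a $(d-r)$-dimensional subspace. Then we consider arbitrary estimators, which may use adaptive kernels and the physical constraints. We prove that the same value remains asymptotically optimal when $r=o(d)$, and exactly optimal for binary detectors when $r$ is fixed and $d$ is large.
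\end{abstract}

\section{Introduction}

Quantum detector tomography (QDT) identifies an unknown measurement from its response to known probe states \cite{Lundeen,Wang}. When the probe states span all Hermitian matrices, the experiment is informationally complete (I.C.). For this scenario, optimal probe states were studied in \cite{XiaoOpt} and error bounds with optimal dependence on the dimension in \cite{Zambrano}. With $M<d^2$ probe states in dimension $d$, the experiment is informationally incomplete (I.I.). In state tomography, such data can still identify a state under a promise such as low rank \cite{Heinosaari,Baldwin}. Here we make no promise on the detector.

Xiao et al.\ \cite{Xiao} brought kernel-based regularization \cite{Chen} to QDT and analyzed it in both scenarios. They showed that, for fixed probe states and kernels, the mean squared error (MSE) of regularized least squares is either $O(1/N)$ with $N$ copies or tends to a positive constant. The second behavior is the usual one in the I.I.\ scenario, and we call the constant the \emph{error floor}. In their simulations, the floor depends on the kernel. They left open both the optimal choice of an adaptive kernel and the behavior of the error once the estimate has been corrected to a physical detector. It is therefore natural to ask how far any such choice can lower the floor.

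The closest earlier results concern widths of Schatten classes. For real $d\times d$ matrices, the squared Gelfand and approximation numbers of the operator-norm ball in the Frobenius norm have order $\max\{1,(d^2-M)/d\}$ at codimension $M$ \cite{HM,HPV,PS}. These results hold up to constant factors. The lower bound in \cite[Lemma 2.3]{HPV} finds a matrix whose largest singular value has high multiplicity. For $M=(d-r)^2$, its Hermitian version bounds the floor below by $r/2$ (see Remark \ref{rem:old}), while a simple design achieves $2r(1-1/n)$ for $n$ outcomes. This leaves a factor between $2$ and $4$ that a better method might gain. As far as we know, the sharp constant has not been determined before.

In this paper, we close this gap when $M$ is near $d^2$, in the senses listed below. The probe states are always fixed in advance, and the error is the worst case over all $n$-outcome detectors. The main results are the following.
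\begin{enumerate}
\item[(i)] For every $M$, the optimal floor of affine estimators is determined up to a factor $5/4$ and an additive constant (Theorem \ref{thm:all}).
\item[(ii)] For $M=(d-r)^2$ and $r\le\varepsilon_nd$, this floor is exactly $2r(1-1/n)$ (Theorem \ref{thm:exact}). Thus no probe states and no fixed positive definite kernels improve on Tikhonov regularization over a truncated Hilbert space.
\item[(iii)] For arbitrary estimators, the optimal floor at $M=(d-r)^2$ is $(1-o(1))\,2r(1-1/n)$ when $r=o(d)$, uniformly in $n$ (Theorem \ref{thm:any}). In this range, adaptive kernels and physical correction gain only a vanishing fraction in the worst case.
\item[(iv)] For binary detectors, fixed $r$ and large $d$, the optimal floor of arbitrary estimators is exactly $r$ whenever $2(r-1)d+\log^4d\le d^2-M\le2rd-r^2$ (Theorem \ref{thm:binary}). Hence the floor is a staircase, and almost $2d$ probe states can be added without any gain.
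\end{enumerate}

Section \ref{sec:pre} formulates the problem and reduces it to the geometry of subspaces. Section \ref{sec:static} treats static regularization and Section \ref{sec:any} treats arbitrary estimators. Section \ref{sec:ex} gives examples and Section \ref{sec:con} concludes.

Notation: $\Herm$ is the real space of $d\times d$ Hermitian matrices with $\langle Y,Z\rangle=\Tr(YZ)$. The orthogonal projection onto a subspace $L\subseteq\Herm$ is $\Pi_L$. The Frobenius, operator and trace norms are $\|\cdot\|$, $\|\cdot\|_{\op}$ and $\|\cdot\|_1$. The range of a matrix $F$ is $R(F)$ and its Moore--Penrose inverse is $F^+$. We assume $d,n\ge2$ and $1\le M<d^2$, and write
\[
k\triangleq d^2-M,\qquad \ell\triangleq n-1,\qquad \kappa_n\triangleq1-1/n .
\]

\section{Preliminaries and problem formulation}\label{sec:pre}

Here we recall regularized QDT, define the two error floors to be studied, and fix a block notation.

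\subsection{Regularized QDT}

A detector is a tuple $P=(P_1,\dots,P_n)$ with $P_i\ge0$ and $\sum_iP_i=I$. Put $\Theta_i\triangleq P_i-I/n$. Since $P_i^2\le P_i$, we have
\begin{equation}\label{eq:theta}
\sum_i\Theta_i=0,\qquad \sum_i\Theta_i^2\le\kappa_nI .
\end{equation}
The probe state $\rho_j$, $1\le j\le M$, is used $N_j$ times and gives outcome $i$ with probability $p_{ij}=\Tr(P_i\rho_j)$. The resource number is $N=\sum_jN_j$. Let $V\subseteq\Herm$ be the span of the probe states.

In an orthonormal basis of $\Herm$, let $\theta_i$ be the coordinate vector of $\Theta_i$, and let the $j$-th row of $X$ be that of $\rho_j$. Let $\bar y_i$ have entries $\hat p_{ij}-1/n$, where $\hat p_{ij}$ is the observed frequency. For a kernel matrix $S_i\ge0$, the regularized estimate of \cite{Xiao} is
\begin{equation}\label{eq:rwls}
\hat\theta_i=(S_iX^T\hat W_iX+I)^{-1}S_iX^T\hat W_i\bar y_i,
\end{equation}
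where $\hat W_i$ is diagonal with entries $N_j/(\hat p_{ij}-\hat p_{ij}^2)$. The regularization is \emph{static} if $S_i$ is fixed. The unweighted Tikhonov estimate of \cite{Wang} is
\begin{equation}\label{eq:tik}
\hat\theta_i=(X^TX+cI/N)^{-1}X^T\bar y_i,\qquad c>0 .
\end{equation}
Following \cite{Xiao}, we call $\E\sum_i\|\hat\theta_i-\theta_i\|^2$ the \emph{LS MSE}. The \emph{final MSE} is the corresponding error after correction to a physical detector.

\subsection{Problem formulation of the error floor}

\begin{problem}
Determine
\[
\fl(d,n,M)\triangleq\inf_{\rho_1,\dots,\rho_M}\ \inf_f\ \sup_P\ \sum_{i=1}^n\|f_i(p)-P_i\|^2,
\]
where $f$ is any map from the exact probabilities $p=(p_{ij})$ to $\Herm^n$. Determine also $\fllin(d,n,M)$, which is defined in the same way with $f$ affine.
\end{problem}

The value $\fl$ bounds the worst-case MSE of every estimator from below, for every $N$. To see this, take $f(p)$ to be the mean of the estimate and apply Jensen's inequality. The bound thus covers data-dependent kernels, cross-validation, physical correction, and adaptive distribution of the resources among the $M$ states. It does not cover the ideal kernel $\theta_i\theta_i^T$ of \cite{Xiao}, which requires the unknown detector.

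For a subspace $L\subseteq\Herm$, define
\[
w(L)\triangleq\max_P\sum_{i=1}^n\|\Pi_L\Theta_i\|^2,\qquad w_*\triangleq\min_{\dim L=k}w(L).
\]
Clearly $w(L)$ is nondecreasing in $L$.

\begin{lemma}\label{lem:reduce}
We have $\fllin\ge w_*$. Moreover, suppose that each $N_j/N$ tends to a positive limit.
\begin{enumerate}
\item[(a)] If the static kernels $S_i$ are all positive definite, or are all equal, then the LS MSE of \eqref{eq:rwls} satisfies $\sup_P\liminf_{N\to\infty}\mathrm{MSE}\ge w_*$.
\item[(b)] The estimate \eqref{eq:tik} tends to an affine function of $p$, and its worst-case LS MSE tends to $w(V^\perp)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\mathbb R^n_0$ be the space of vectors with zero sum. An affine estimate of $(\Theta_i)_i$ is an affine function of $(\Pi_V\Theta_i)_i\in\mathbb R^n_0\otimes V$. Projecting its value onto $\mathbb R^n_0\otimes\Herm$ does not increase the error. By convexity, averaging it over the permutations of the outcomes does not increase the worst-case error.

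The only vector of $\mathbb R^n_0$ fixed by all permutations is zero, and only scalar maps commute with all of them. Hence the averaged estimate has the form $\hat\Theta_i=T\Theta_i$, with a single linear map $T$ of rank at most $M$. Its worst-case error is at least $w(R(T)^\perp)\ge w_*$.

For (a), it suffices to consider the dense set of detectors with all $P_i>0$. For these, $\hat W_i/N$ tends almost surely to a positive definite matrix. If $S_i>0$, then \eqref{eq:rwls} tends almost surely to $S_i^{1/2}(XS_i^{1/2})^+X\theta_i$, which is affine in $p$. If all $S_i=S$, then every $\hat\theta_i$ lies in $R(SX^T)$, whose dimension is at most $M$. Fatou's lemma gives the claim in both cases.

For (b), the matrix in \eqref{eq:tik} tends to $X^+$, and $X^+X$ represents $\Pi_V$. The variance of $\bar y_i$ tends to zero uniformly in $P$.
\end{proof}

\subsection{Block notation}

Let $H\subseteq\mathbb C^d$ have dimension $h$ and orthogonal projector $J$, and put $m=d-h$. With respect to $H\oplus H^\perp$, we write
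\[
Z=\begin{bmatrix}A&B\\B^\dagger&C\end{bmatrix},\qquad \|Z\|^2=\|A\|^2+2\|B\|^2+\|C\|^2 .
\]
A subscript on $Z$ is inherited by its blocks. We define
\[
L_H\triangleq\{Z\in\Herm:C=0\},\qquad \dim L_H=2hd-h^2 .
\]
Every orthonormal family $\{Z_a\}$ in $\Herm$ satisfies
\begin{equation}\label{eq:bessel}
\sum_aA_a^2\le hI,\qquad\sum_aB_aB_a^\dagger\le mI,\qquad\sum_aB_a^\dagger B_a\le hI,
\end{equation}
because equality holds for an orthonormal basis. Given $Z_1,\dots,Z_\ell$, we stack $B_1,\dots,B_\ell$ into an $\ell h\times m$ matrix $\bB$. We also fix a real $n\times\ell$ matrix $(o_{it})$ whose columns are orthonormal and have zero sum.

\section{Characterizing the error floor of static regularization}\label{sec:static}

\subsection{On the floor for any number of probe states}

We begin with two probe designs and an averaging bound.

\begin{theorem}\label{thm:all}
For all $d$, $n$ and $M$,
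\[
\frac{\kappa_nk}{d+1}\le w_*\le\fllin\le\kappa_n\min\big\{2(d-\lfloor\sqrt M\rfloor),\ \lfloor\sqrt k\rfloor+1\big\}\le\kappa_n\Big(\frac{5k}{4d}+2\Big).
\]
The upper bound is achieved by \eqref{eq:tik} with suitable probe states.
\end{theorem}

\begin{proof}
Take a Haar-random orthonormal basis $\{u_a\}$ of $\mathbb C^d$, and assign each $u_au_a^\dagger$ to an independent uniform outcome. For $\|Z\|=1$ we have $\E(u_1^\dagger Zu_1)^2=(1+(\Tr Z)^2)/(d(d+1))$. Hence, if $\dim L=k$,
\[
\E\sum_i\|\Pi_L\Theta_i\|^2=\kappa_nd\,\E\|\Pi_L(u_1u_1^\dagger)\|^2\ge\frac{\kappa_nk}{d+1}.
\]

The first design is \emph{truncation}. Let $\dim H=r=d-\lfloor\sqrt M\rfloor$, and use $(d-r)^2$ pure states that are I.C.\ on $H^\perp$. Then $V^\perp=L_H$ and $\|\Pi_{L_H}Z\|^2\le2\Tr(JZ^2)$. By \eqref{eq:theta}, $w(L_H)\le2r\kappa_n$.

For the second design, let $\dim H=b=\lfloor\sqrt k\rfloor+1\le d$, and let $L$ consist of the traceless matrices supported on $H$. Then $\dim L=b^2-1\ge k$. The space $L^\perp$ contains $I$, so it is spanned by at most $M$ states. Since $\|\Pi_LZ\|^2\le\Tr(JZ^2)$, we get $w(L)\le b\kappa_n$.

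Finally, $2(d-\sqrt M)\le5k/(4d)$ when $M\ge9d^2/25$, and $\sqrt k\le5k/(4d)$ otherwise.
\end{proof}

\begin{remark}\label{rem:EG}
The two designs are analogues of the two extremal graphs with bounded matching number \cite{EG}, and of the extremal spaces of symmetric matrices with bounded rank \cite{Meshulam,LR}. Rank bounds do not control $w(L)$, since they count arbitrarily small eigenvalues. Below we borrow from extremal graph theory the idea of separating directions of high and low degree.
\end{remark}

\subsection{On the exact floor}

For $M=(d-r)^2$, the two sides of Theorem \ref{thm:all} differ by about $\kappa_nr^2/d$. The next theorem shows that the upper bound is the truth for $r$ up to a constant fraction of $d$.

\begin{theorem}\label{thm:exact}
For each $n\ge2$ there is $\varepsilon_n>0$ with the following property. Let $r$ be an integer with $1\le r\le\varepsilon_nd$, and let $L\subseteq\Herm$ have dimension $2rd-r^2$. Then $w(L)\ge2r\kappa_n$, with equality if and only if $L=L_H$ for some $H$ of dimension $r$. In particular,
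\[
\fllin\big(d,n,(d-r)^2\big)=2r\Big(1-\frac1n\Big).
\]
\end{theorem}

The proof uses two lemmas. The first finds a decomposition $H\oplus H^\perp$ adapted to $L$, together with three numbers $\alpha,\gamma,\nu$ that measure the deviation from the extremal case. Every error term in the proof will be a small multiple of these numbers, which is why the final bound is exact.

\begin{lemma}\label{lem:structure}
Let $0<\tau\le1$, $1\le r\le\tau^2d/40$ and $\dim L=k=2rd-r^2$. There are $H\subseteq\mathbb C^d$ with $h\le r/\tau$ and $K\subseteq L$ with orthonormal basis $\{Z_a\}$ such that the quantities
\[
\alpha=\frac1m\sum_a\|A_a\|^2,\quad\gamma=\frac1m\sum_a\|C_a\|^2,\quad G=\frac1m\sum_aB_aB_a^\dagger,\quad\nu=\Tr(I-G)
\]
satisfy
\begin{gather}
\frac\tau2I\le G\le I,\qquad\frac1m\sum_aC_a^2\le2\tau I,\label{eq:degree}\\
\Big\|\frac1m\sum_aB_aC_a\Big\|^2\le\frac{36h}{m}\,\alpha,\label{eq:cross}\\
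2h-2\nu-2\alpha+\frac32\gamma\ge2r-\frac{(h-r)^2}{m}.\label{eq:count}
\end{gather}
\end{lemma}

\begin{proof}
Define the quadratic form
\[
q_H(Z)\triangleq\|Z\|^2+2\Tr(JZ^2)-7\|A\|^2=2\|Z\|^2-\|C\|^2-6\|A\|^2 .
\]
By compactness, we can choose $H$ and $K\subseteq L$, of any dimensions, that maximize
\[
\Psi(H,K)\triangleq\sum_aq_H(Z_a)-2\tau dh .
\]
Since $\Psi(\{0\},L)=k$ and $\sum_aq_H(Z_a)\le2k$, we have $2\tau dh\le k$. Thus $h\le r/\tau\le\tau d/40$. We now compare the maximizer with three kinds of competitors.

\emph{Changing the dimension of $H$.} Put $D=\sum_aZ_a^2$. Removing a unit vector $u$ from $H$ does not increase $\sum_a\|A_a\|^2$. Maximality therefore gives $u^\dagger Du\ge\tau d$. By \eqref{eq:bessel}, $(\tau d-h)I\le mG\le mI$.

Adding a unit vector $v\in H^\perp$ to $H$ increases $\sum_a\|A_a\|^2$ by at most $2h+1$, the number of new real coordinates in the block $A$. Maximality gives $2v^\dagger Dv\le2\tau d+7(2h+1)$. Since $h$ and $1$ are both at most $\tau d/40$, \eqref{eq:degree} follows.

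\emph{Rotating $H$.} A tangent direction at $J$ is $\left[\begin{smallmatrix}0&F\\F^\dagger&0\end{smallmatrix}\right]$, with $F$ arbitrary. The derivative of $\Psi$ in this direction is
\[
4\operatorname{Re}\Tr\Big(F^\dagger\sum_a(A_aB_a+B_aC_a-7A_aB_a)\Big).
\]
It vanishes, so $\sum_aB_aC_a=6\sum_aA_aB_a$. Moreover,
\[
\Big\|\sum_aA_aB_a\Big\|^2\le\Big\|\sum_aB_a^\dagger B_a\Big\|_{\op}\sum_a\|A_a\|^2\le hm\alpha .
\]
This proves \eqref{eq:cross}.

\emph{Changing $K$.} Let $K'$ be the orthogonal complement of $K$ in $L$. The subspace $K$ maximizes the trace of $q_H$ among subspaces of $L$. Hence $q_H\ge0$ on $K$, $q_H\le0$ on $K'$, and the associated bilinear form vanishes on $K\times K'$. For $Z\in K$ and $Z'\in K'$, these facts give
\[
\|A\|^2\le\tfrac13\|Z\|^2,\qquad\|Z'\|^2\le6\|A'\|^2,\qquad6\langle A,A'\rangle=-\langle C,C'\rangle .
\]
By the second relation, the blocks $A'$ form a space $\mathcal A$ of dimension $\dim K'$. Its codimension among the $h\times h$ Hermitian matrices is $x\triangleq h^2-\dim K'\ge0$.

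The last two relations give $|\langle A,A'\rangle|\le\|C\|\,\|A'\|/\sqrt6$. Thus the component of $A$ in $\mathcal A$ has squared norm at most $\|C\|^2/6$. The map from $Z\in K$ to the component of $A$ in $\mathcal A^\perp$ has rank at most $x$ and squared operator norm at most $1/3$. Summing over the basis of $K$, we obtain
\[
m\alpha\le m\gamma/6+x/3 .
\]
On the other hand, $m(\alpha+2h-2\nu+\gamma)=\dim K=k-h^2+x$, and $k-h^2=2rm-(h-r)^2$. Eliminating $x$ proves \eqref{eq:count}.
\end{proof}

The second lemma turns $\ell$ elements of $L$ into a detector with a large component in $L$.

\begin{lemma}\label{lem:detector}
Let $\ell h\le m$ and $Z_1,\dots,Z_\ell\in L$. Write $\bB=(\bB\bB^\dagger)^{1/2}U$ with $UU^\dagger=I$. Then
\[
n\,w(L)\ge2\ell h-2\|I-\bB\bB^\dagger\|^2+\sum_{t=1}^\ell\Big(3\|C_t\|^2-\|A_t\|^2-8\|UC_t\|^2-16n^2\|C_t^2\|^2\Big).
\]
\end{lemma}

\begin{proof}
Split $U$ into $h\times m$ blocks $U_t$. Put $Q=I-U^\dagger U$ and $T_t=\operatorname{sign}(QC_tQ)$, with $\operatorname{sign}(0)=0$. Define
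\begin{equation}\label{eq:povm}
P_i=R_iR_i^\dagger+\frac1n\diag\Big(0,\ Q+\frac1{\sqrt n}\sum_to_{it}T_t\Big),\qquad
R_i=\begin{bmatrix}I/\sqrt n\\ \sum_to_{it}U_t^\dagger\end{bmatrix}.
\end{equation}
The $T_t$ are Hermitian contractions supported on $R(Q)$, and $\sum_t|o_{it}|\le\sqrt n$. Hence $P_i\ge0$. Also $\sum_iR_iR_i^\dagger=\diag(I,U^\dagger U)$, so $\sum_iP_i=I$.

Let $Y_i=n^{-1/2}\sum_to_{it}Z_t\in L$. Then $\sum_iY_i=0$ and $\sum_i\|Y_i\|^2=n^{-1}\sum_t\|Z_t\|^2$. Computing block by block gives
\[
\sum_i\langle\Theta_i,Y_i\rangle=\frac2n\|\bB\|_1+\frac1{n^2}\sum_t\|QC_tQ\|_1+\xi,
\]
where $\xi$ is the contribution of the lower right blocks of $R_iR_i^\dagger$. Replacing all $Z_t$ by $-Z_t$ and $U$ by $-U$ changes the sign of $\xi$ and leaves the claim unchanged. So we may assume $\xi\ge0$. From $\|\Pi_L\Theta_i\|^2\ge2\langle\Theta_i,Y_i\rangle-\|Y_i\|^2$, we get
\begin{equation}\label{eq:test}
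n\,w(L)\ge4\|\bB\|_1-2\|\bB\|^2+\sum_t\Big(\frac2n\|QC_tQ\|_1-\|A_t\|^2-\|C_t\|^2\Big).
\end{equation}

Each singular value $s$ of $\bB$ satisfies $4s-2s^2\ge2-2(1-s^2)^2$. Hence the first two terms of \eqref{eq:test} sum to at least $2\ell h-2\|I-\bB\bB^\dagger\|^2$.

Next, $|z|\ge\lambda z^2-\lambda^3z^4$ for all real $z$ and $\lambda>0$. Taking $\lambda=2n$ gives
\[
\frac2n\|QC_tQ\|_1\ge4\|QC_tQ\|^2-16n^2\Tr(QC_tQ)^4 .
\]
Finally, $\|QC_tQ\|^2\ge\|C_t\|^2-2\|UC_t\|^2$ and $\Tr(QC_tQ)^4\le\|C_t^2\|^2$. Substitution in \eqref{eq:test} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exact}]
Let $c_0$ be the absolute constant in \eqref{eq:variance} below, and set $\tau=1/(32(1+c_0)n^2)$. Put $\varepsilon=r/d$, which is assumed sufficiently small. Constants in $O(\cdot)$ depend only on $n$. Take $H$ and $K$ from Lemma \ref{lem:structure}, and put $\sigma=\alpha+\gamma+\nu$. We have $h/m=O(\varepsilon)$ and $\ell h<m$. If $h=0$, the empty blocks below are simply omitted.

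\emph{Step 1: random elements of $L$.} Let $W$ consist of the first $\ell h$ rows of a Haar unitary of size $m$, and split it into $h\times m$ blocks $W_t$. Let $\Xi_t\in\Herm$ have upper right block $W_t$. Let its two diagonal blocks be centered Gaussian with covariance $1/m$ times the identity, all these blocks being independent of each other and of $W$. Then $\Xi=(\Xi_1,\dots,\Xi_\ell)$ is centered and has covariance $I/m$ on $\Herm^\ell$.

We apply Lemma \ref{lem:detector} to $Z_t=\Pi_K\Xi_t$. The second moments of each $Z_t$ are the normalized sums in Lemma \ref{lem:structure}, and distinct $Z_t$ are uncorrelated. In particular,
\begin{equation}\label{eq:second}
\E\|A_t\|^2=\alpha,\quad\E\|C_t\|^2=\gamma,\quad\E\,\bB\bB^\dagger=I_\ell\otimes G,\quad\E\,\bB^\dagger\bB\le\E\,W^\dagger W=\frac{\ell h}mI .
\end{equation}
Let $\Pi_{\rm off}$ project onto the matrices with $A=0$ and $C=0$. Then
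\begin{equation}\label{eq:defect}
2\,\E\|W_t-B_t\|^2=\frac1m\Tr\big(\Pi_{\rm off}(I-\Pi_K)\big)=2\nu .
\end{equation}

\emph{Step 2: a variance inequality.} Haar measure on the unitary group of size $m$ satisfies the Poincar\'e inequality $\operatorname{Var}f\le(c/m)\E\|\nabla f\|^2$ in the Frobenius metric, with $c$ absolute. This follows from the logarithmic Sobolev inequality in \cite{Meckes}. The Gaussian blocks satisfy the same inequality, and so does $\Xi$ by tensorization.

Let $F_1,F_2$ be matrices depending real-linearly on $\Xi$. In orthonormal coordinates on $\Herm^\ell$, their derivatives are constant, and
\[
\sum_b(\partial_bF_1)^\dagger\partial_bF_1=m\,\E F_1^\dagger F_1,\qquad\sum_b\partial_bF_2(\partial_bF_2)^\dagger=m\,\E F_2F_2^\dagger .
\]
Applying the Poincar\'e inequality to the entries of $F_1F_2$ and using the product rule, we obtain
\begin{equation}\label{eq:variance}
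\E\|F_1F_2-\E F_1F_2\|^2\le c_0\Tr\big(\E[F_1^\dagger F_1]\,\E[F_2F_2^\dagger]\big).
\end{equation}

\emph{Step 3: fourth moments.} Put $\Delta=\bB\bB^\dagger-I_\ell\otimes G$. Since $WW^\dagger=I$ is deterministic, $\Delta$ is the centered version of
\[
\bB\bB^\dagger-WW^\dagger=(\bB-W)\bB^\dagger+W(\bB-W)^\dagger .
\]
Thus \eqref{eq:second}--\eqref{eq:variance} give $\E\|\Delta\|^2=O(\varepsilon)\nu$. Together with \eqref{eq:degree}, this yields
\begin{equation}\label{eq:m1}
\E\|I-\bB\bB^\dagger\|^2=\ell\|I-G\|^2+\E\|\Delta\|^2\le\ell(1-\tau/2)\nu+O(\varepsilon)\nu .
\end{equation}
Similarly, \eqref{eq:degree}, \eqref{eq:cross} and \eqref{eq:variance} give
\begin{equation}\label{eq:m2}
\E\|C_t^2\|^2\le2(1+c_0)\tau\gamma=\frac\gamma{16n^2},\qquad\E\|\bB C_t\|^2=O(\varepsilon)(\alpha+\gamma).
\end{equation}

Let $S$ be the spectral projector of $\bB\bB^\dagger$ for $[0,\tau/4)$. Since $G\ge\tau I/2$, we have $S\Delta S\le-\tau S/4$, so $\sqrt{\Rank S}\le4\|\Delta\|/\tau$. Therefore
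\[
\|UC_t\|^2=\|(I-S)UC_t\|^2+\Tr(U^\dagger SUC_t^2)\le\frac4\tau\big(\|\bB C_t\|^2+\|\Delta\|\,\|C_t^2\|\big).
\]
By the Cauchy--Schwarz inequality, $\E\|UC_t\|^2=O(\sqrt\varepsilon)\sigma$. We now take expectations in Lemma \ref{lem:detector}, use \eqref{eq:m1} and \eqref{eq:m2}, and divide by $\ell$. For $\varepsilon$ small enough,
\begin{equation}\label{eq:main}
w(L)/\kappa_n\ge2h-(2-\tau)\nu-\alpha+2\gamma-\tau\sigma/4 .
\end{equation}

\emph{Step 4: counting dimensions.} If $h-r>\sigma$, then \eqref{eq:main} gives $w(L)/\kappa_n\ge2h-2\sigma>2r$.

Suppose instead that $h-r\le\sigma$. If $h<r$, then \eqref{eq:count} and $r/m\le1/2$ give $r-h\le\gamma$. Hence $|h-r|\le\sigma$ in either case, and $(h-r)^2/m=O(\varepsilon)\sigma\le\tau\sigma/4$. Combining \eqref{eq:main} with \eqref{eq:count}, we get
\[
w(L)/\kappa_n\ge2r+\tau\nu+\alpha+\gamma/2-\tau\sigma/2\ge2r+\tau\sigma/2 .
\]
This proves $w(L)\ge2r\kappa_n$.

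\emph{Step 5: equality.} Equality forces $\sigma=0$ and $h=r$. By \eqref{eq:defect}, $L$ then contains $R(\Pi_{\rm off})$. Suppose that some $Z\in L$ has $C\ne0$. Subtracting its off-diagonal part, we may assume $B=0$.

Choose a unit vector $v\in H^\perp$ with $v^\dagger Cv\ne0$, and an $\ell r\times m$ matrix $U$ with $UU^\dagger=I$ and $Uv=0$. Formula \eqref{eq:povm}, with $T_1=\pm vv^\dagger$ and the other $T_t=0$, defines two detectors. Both satisfy $\sum_i\|\Pi_{\rm off}\Theta_i\|^2=2r\kappa_n$. For an index $i$ with $o_{i1}\ne0$, they give different values of $\langle\Theta_i,Z\rangle$, so one of these values is nonzero. Then $w(L)>2r\kappa_n$, a contradiction.

Thus $L\subseteq L_H$, and the dimensions agree. The converse and the value of $\fllin$ follow from Lemma \ref{lem:reduce} and the truncation design.
\end{proof}

\begin{remark}
The floor is nonincreasing in $M$. Hence $2\kappa_n(d-\lceil\sqrt M\rceil)\le\fllin\le2\kappa_n(d-\lfloor\sqrt M\rfloor)$ whenever $d-\sqrt M\le\varepsilon_nd$. Some restriction on $r/d$ is necessary in Theorem \ref{thm:exact}. If $r/d$ tends to a limit in $(2/5,1)$, the second design of Theorem \ref{thm:all} beats truncation for large $d$.
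\end{remark}

\section{Characterizing the error floor of arbitrary estimators}\label{sec:any}

A nonlinear estimator can exploit positivity, so a large unobserved component is no longer enough to force an error. We need two physical detectors $P^\pm$ with $P_i^+-P_i^-\in V^\perp$ for all $i$. They have the same probabilities, and every estimate satisfies
\begin{equation}\label{eq:two}
\max_\pm\sum_i\|f_i(p)-P_i^\pm\|^2\ge\frac14\sum_i\|P_i^+-P_i^-\|^2 .
\end{equation}

\begin{remark}\label{rem:old}
If $Z\in V^\perp$ and $\|Z\|_{\op}\le1$, the detectors $\big((I\pm Z)/2,(I\mp Z)/2\big)$ force an error of at least $\|Z\|^2/2$. At an extreme point of the set of such $Z$, at most $\sqrt M$ eigenvalues lie in $(-1,1)$. Otherwise a nonzero element of $V^\perp$ would be supported on their eigenspaces. Hence $\fl\ge(d-\lfloor\sqrt M\rfloor)/2$. This is the Hermitian form of the bound given by \cite[Lemma 2.3]{HPV}.
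\end{remark}

\subsection{On the sharp constant}

\begin{theorem}\label{thm:any}
Let $d\to\infty$, and let the integers $n\ge2$, $r\ge1$ and $M$ depend on $d$. If
\begin{equation}\label{eq:window}
\frac{k-2(r-1)d}{r(r+\log^3d)}\to+\infty,
\end{equation}
then $\fl(d,n,M)\ge(1-o(1))\,2r\kappa_n$. Moreover, the following hold without assuming \eqref{eq:window}.
\begin{enumerate}
\item[(a)] If $k/d\to\infty$ and $k/d^2\to0$, then $\fl$ and $\fllin$ are both $(1+o(1))\kappa_nk/d$.
\item[(b)] If $M=(d-r)^2$ and $r=o(d)$, then $\fl=(1-o(1))\,2r\kappa_n$.
\end{enumerate}
\end{theorem}

We first choose a Gaussian distribution on $V^\perp$ that is evenly spread over $\mathbb C^d$. The density matrix obtained by duality in the next lemma is a familiar device from noncommutative Grothendieck inequalities \cite{Pisier}.

\begin{lemma}\label{lem:minimax}
Let $r,g\ge1$ be integers, and let $\dim L\ge2(r-1)d+9r^2+g$. There are $\mu>0$ and a density matrix $\omega$ with eigenvalues $\omega_1\ge\dots\ge\omega_d$ such that:
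\begin{enumerate}
\item[(a)] $\mu$ is the mean of the $g$ smallest eigenvalues of the quadratic form $\Tr(\omega Z^2)$ on $L$;
\item[(b)] $\mu\le(\omega_r+\omega_{3r})/2\le1/(2r)$;
\item[(c)] for $0<s\le1/\mu$, there is a centered Gaussian $Z\in L$ with $\E\|Z\|^2=s$, $\E Z^2\le I$, and covariance at most $s/g$ times the identity.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Gamma$ range over the operators on $L$ with $0\le\Gamma\le I$ and $\Tr\Gamma=g$. Let $D(\Gamma)=\E Z^2$, where $Z$ is centered Gaussian with covariance $\Gamma$. This is linear in $\Gamma$. By the minimax theorem,
\[
g\mu\triangleq\min_\Gamma\|D(\Gamma)\|_{\op}=\max_\omega\min_\Gamma\Tr(\omega D(\Gamma)).
\]
An optimal $\omega$ gives (a). An optimal $\Gamma$, multiplied by $s/g$, gives (c).

The dimension assumption implies $3r\le d$. In an eigenbasis of $\omega$, require $Z_{ij}=0$ whenever $\min(i,j)<r$ or $\max(i,j)\le3r$. These are at most $2(r-1)d+9r^2$ real conditions, so they leave a subspace of $L$ of dimension at least $g$. On this subspace,
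\[
\Tr(\omega Z^2)=\sum_{i,j}\frac{\omega_i+\omega_j}2|Z_{ij}|^2\le\frac{\omega_r+\omega_{3r}}2\|Z\|^2 .
\]
This and $r\omega_r+2r\omega_{3r}\le1$ prove (b).
\end{proof}

We also use the following result of Bandeira, Boedihardjo and van Handel \cite[Corollary 2.2, Lemma 2.5 and Remark 2.6]{BBvH}. Let $F$ be a centered Gaussian matrix with at most $d'\ge2$ rows and columns. Put $a_1^2=\|\E FF^\dagger\|_{\op}$ and $a_2^2=\|\E F^\dagger F\|_{\op}$, and suppose that the covariance matrix of its entries has operator norm at most $v^2$. Then, with $c$ absolute,
\begin{equation}\label{eq:bbvh}
\E\|F\|_{\op}\le a_1+a_2+c\sqrt{v\max(a_1,a_2)}\,(\log d')^{3/4}.
\end{equation}

\begin{lemma}\label{lem:sample}
Fix $\ell$ and let $d\to\infty$. Let $Z\in L$ be centered Gaussian with covariance at most $v^2I$, $\E Z^2\le I$ and $\E\|Z\|^2=s\ge1$. Suppose that $v^2(s+\log^3d)\to0$. Then there are $H$ and $Z_1,\dots,Z_\ell\in L$ such that
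\[
\|A_t\|_{\op}+\|C_t\|_{\op}=o(1),\qquad\|\bB\|_{\op}\le1,\qquad\sum_t\|Z_t\|^2\ge(1-o(1))\ell s .
\]
\end{lemma}

\begin{proof}
Put $\delta=v\sqrt s\to0$. Let $H$ be spanned by the eigenvectors of $\E Z^2$ with eigenvalues above $\delta$. Then $h\le s/\delta$, so $v^2h\le\delta$. Take independent copies $Z_t$ of $Z$. By \eqref{eq:bessel} and the choice of $H$,
\[
\E A_t^2\le\delta I,\qquad\E C_t^2\le\delta I,\qquad\E\,\bB^\dagger\bB\le\ell\delta I,\qquad\E\,\bB\bB^\dagger\le I .
\]
The entries of each of these matrices have covariance at most $v^2I$. Hence \eqref{eq:bbvh} gives $\E\|A_t\|_{\op}+\E\|C_t\|_{\op}=o(1)$ and $\E\|\bB\|_{\op}\le1+o(1)$.

The Gaussian Poincar\'e inequality gives $\operatorname{Var}\|\bB\|_{\op}\le v^2$ and $\operatorname{Var}\|Z_t\|^2\le4v^2s=o(s^2)$. By the Markov and Chebyshev inequalities, some realization satisfies all the claims with $\|\bB\|_{\op}\le1+o(1)$. Multiplying it by $1-o(1)$ finishes the proof.
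\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:any}]
First let $n$ be fixed. Take any sequence of probe sets, and put $L=V^\perp$ and $g=\lfloor(k-2(r-1)d)/3\rfloor$. By \eqref{eq:window}, Lemmas \ref{lem:minimax} and \ref{lem:sample} apply with $s=2r$ and $v^2=2r/g$. Let $\xi=o(1)$ bound the operator norms of all the resulting $A_t$ and $C_t$. Define
\[
Y_i=\frac1{\sqrt n}\sum_to_{it}Z_t,\qquad F_i=\sum_to_{it}B_t,\qquad\Lambda_i=\diag\big(I/n,\ F_i^\dagger F_i\big)+\xi I .
\]
The diagonal blocks of $Y_i$ have operator norm at most $\xi$. Therefore
\[
\Lambda_i\pm Y_i\ge\begin{bmatrix}I/n&\pm F_i/\sqrt n\\ \pm F_i^\dagger/\sqrt n&F_i^\dagger F_i\end{bmatrix}\ge0 .
\]
Moreover, $\sum_i\Lambda_i=\diag(I,\bB^\dagger\bB)+n\xi I\le(1+n\xi)I$. Add the difference to $\Lambda_1$, so that equality holds. Since $\sum_iY_i=0$, the matrices
\[
P_i^\pm=\frac{\Lambda_i\pm Y_i}{1+n\xi}
\]
form two detectors. They have the same probabilities because $Y_i\in L$. By \eqref{eq:two}, the worst-case error is at least
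\[
\frac{\sum_t\|Z_t\|^2}{n(1+n\xi)^2}\ge(1-o(1))\,2r\kappa_n .
\]

If $n$ varies, fix $n_0\ge2$, use $\min(n,n_0)$ outcomes and set the remaining elements to zero. This loses at most a factor $1-1/n_0$, and $n_0$ is arbitrary.

For (a), put $\eta=((k/d+\log^3d)/d)^{1/2}\to0$ and $r=\lfloor(1-\eta)k/(2d)\rfloor$. Then $k-2(r-1)d\ge2\eta rd$, so the ratio in \eqref{eq:window} is at least $2/\eta$. Since $2r\sim k/d$, the lower bound follows. Theorem \ref{thm:all} gives the matching upper bound.

For (b), we pass to subsequences. If $r\to\infty$, then (a) applies. If $r$ is bounded, then $k-2(r-1)d=2d-r^2$ and \eqref{eq:window} holds. Truncation gives the upper bound in both cases.
\end{proof}

\subsection{On the exact floor for binary detectors}

For two outcomes and fixed $r$, the factor $1-o(1)$ can be removed.

\begin{theorem}\label{thm:binary}
For each integer $r\ge1$ there is $d_0(r)$ such that the following holds for $d\ge d_0(r)$. Every $L\subseteq\Herm$ with $\dim L\ge2(r-1)d+\log^4d$ contains a matrix $Z$ with $\|Z\|_{\op}\le1$ and $\|Z\|^2\ge2r$. Consequently,
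\[
\fl(d,2,M)=\fllin(d,2,M)=r\qquad\text{if}\quad2(r-1)d+\log^4d\le k\le2rd-r^2 .
\]
\end{theorem}

\begin{proof}
The second claim follows from the first, Remark \ref{rem:old} and truncation. To prove the first, fix a sufficiently small $\zeta>0$ depending only on $r$. Constants in $O(\cdot)$ depend only on $r$. Apply Lemma \ref{lem:minimax} with $g=\lfloor(\dim L-2(r-1)d)/3\rfloor$.

Suppose first that $\mu\le(1-\zeta)/(2r)$. Then Lemma \ref{lem:sample} applies with $\ell=1$ and $s=2r/(1-\zeta)$. It gives $Z\in L$ with $\|Z\|_{\op}\le1+o(1)$ and $\|Z\|^2\ge(1-o(1))s$. Since $s>2r$, normalizing $Z$ proves the claim for large $d$.

Suppose now that $\mu>(1-\zeta)/(2r)$. We will construct a contraction in $L$ with $r$ eigenvalues equal to $1$ and $r$ equal to $-1$.

\emph{Step 1: a subspace on which $C$ is small.} From $r\omega_r+r\omega_{3r}>1-\zeta$ and $r\omega_r+2r\omega_{3r}\le1$, we get $r\omega_r>1-2\zeta$. Hence $\omega_1\le1/r+2\zeta$ and $\omega_{r+1}\le2\zeta$. If $H$ is spanned by the first $r$ eigenvectors of $\omega$, then $\omega\le J/r+2\zeta I$.

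By Lemma \ref{lem:minimax}(a), $\Tr(\omega Z^2)\ge\mu\|Z\|^2$ on a subspace of codimension less than $g$ in $L$. Let $L_1$ be its intersection with $\{A=0\}$. For $Z\in L_1$,
\[
\frac{1-\zeta}{2r}\|Z\|^2\le\frac1r\|B\|^2+2\zeta\|Z\|^2 .
\]
Thus $\|C\|^2\le(4r+1)\zeta\|Z\|^2$, and so $\|C\|=O(\sqrt\zeta)\|B\|$. In particular, $Z\mapsto B$ is injective on $L_1$.

\emph{Step 2: a finite-dimensional family.} Fix $u_1,\dots,u_{r^2}\in H\cong\mathbb C^r$, depending only on $r$, such that the $u_ju_j^\dagger$ form a basis of the Hermitian matrices and sum to $I$. Such vectors are obtained from any basis of rank-one projectors by a congruence.

Requiring $B=u_jv^\dagger$ for some $v\in H^\perp$ imposes at most $2(r-1)d$ real conditions. The vectors $v$ arising from $L_1$ therefore form a real space of dimension at least $2g-r^2$, which tends to infinity. We can thus choose successively $Z_{jb}\in L_1$, for $1\le j\le r^2$ and $0\le b\le r^2$, such that $B_{jb}=u_jv_{jb}^\dagger$ and all the $v_{jb}$ are orthonormal in $H^\perp$.

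For $x$ in the unit sphere of $\mathbb R^{r^2+1}$ and $y\in[1/2,3/2]^{r^2}$, define
\[
Z(x,y)=\sum_{j,b}\sqrt{y_j}\,x_bZ_{jb}.
\]
Its blocks satisfy $A=0$ and $BB^\dagger=\sum_jy_ju_ju_j^\dagger$.

\emph{Step 3: fixing the extreme eigenvalues.} The equation $B(I-C^2)^{-1}B^\dagger=I$ is equivalent to
\[
\sum_j(y_j-1)u_ju_j^\dagger=-BC^2(I-C^2)^{-1}B^\dagger .
\]
The right side and its derivatives in $y$ are $O(\zeta)$, uniformly in $x$ and $d$. For small $\zeta$, the contraction principle gives a unique solution $y(x)$, which is continuous in $x$. By uniqueness, $y(-x)=y(x)$.

Evaluated at $Z(x,y(x))$, the Hermitian matrix $BC(I-C^2)^{-1}B^\dagger$ is then a continuous odd function from the sphere in $\mathbb R^{r^2+1}$ to $\mathbb R^{r^2}$. By the Borsuk--Ulam theorem, it vanishes at some $x$. At this point,
\[
B(I\mp C)^{-1}B^\dagger=B(I\pm C)(I-C^2)^{-1}B^\dagger=I .
\]
Hence the Schur complement of the block $I\mp C>0$ in $I\mp Z$ is zero. Both $I-Z$ and $I+Z$ are therefore positive semidefinite with $r$-dimensional kernels. This gives $\|Z\|_{\op}=1$ and $\|Z\|^2\ge2r$.
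\end{proof}

\begin{remark}
The ratio $\|Z\|^2/\|Z\|_{\op}^2$ is the stable rank of $Z$, and it never exceeds the rank. Let $s\to\infty$ with $s=o(d)$. Lemmas \ref{lem:minimax} and \ref{lem:sample} with $\ell=1$, together with the example $L_H$, show that the largest dimension of a subspace of $\Herm$ whose nonzero elements have stable rank at most $s$ is $(1+o(1))sd$. This is a metric counterpart, to leading order, of the dimension bounds for spaces of bounded rank \cite{Flanders,Meshulam,LR}.
\end{remark}

\section{Examples}\label{sec:ex}

The I.I.\ simulations in \cite{Xiao} use three outcomes with $(d,M)=(4,10)$ and $(8,48)$. For these sizes, Theorem \ref{thm:all} gives
\[
\frac45\le\fllin(4,3,10)\le\frac43,\qquad\frac{32}{27}\le\fllin(8,3,48)\le\frac83 .
\]
These are worst-case values. A kernel that encodes correct prior knowledge can do much better on a particular detector, as those simulations illustrate.

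The choice of the unobserved subspace can matter far more than its dimension. Let $d$ be a power of two and $n=2$. Suppose that $d^2-1$ probe states span the orthogonal complement of one non-identity Pauli product. By Remark \ref{rem:old}, every estimator then has worst-case MSE at least $d/2$. Truncation uses only $(d-1)^2$ probe states and has floor at most $1$. By Theorem \ref{thm:binary}, for large $d$ no estimator achieves a floor below $1$ with $d^2-\log^4d$ or fewer probe states.

\section{Conclusion}\label{sec:con}

In this paper, we have bounded how far regularization can reduce the worst-case error of I.I.\ QDT with fixed probe states. With $(d-r)^2$ probe states, Tikhonov regularization on a truncated Hilbert space has floor at most $2r(1-1/n)$. This value is exactly optimal among affine estimators for $r\le\varepsilon_nd$. Among all estimators, it is asymptotically optimal for $r=o(d)$, and exactly optimal for binary detectors when $r$ is fixed and $d$ is large. The constant $\varepsilon_n$ given by the proof is small, and we have optimized neither it nor $d_0(r)$. The sharp floor over the whole range of $M$ remains open. In particular, we do not know whether the better of the two designs in Theorem \ref{thm:all} is always asymptotically optimal, which would give a transition at $M=9d^2/25$.

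\begin{thebibliography}{99}
\bibitem{Lundeen} J.~S. Lundeen et al., ``Tomography of quantum detectors,'' \emph{Nature Physics}, vol.~5, pp.~27--30, 2009.
\bibitem{Wang} Y. Wang, S. Yokoyama, D. Dong, I.~R. Petersen, E.~H. Huntington, and H. Yonezawa, ``Two-stage estimation for quantum detector tomography: Error analysis, numerical and experimental results,'' \emph{IEEE Trans. Inf. Theory}, vol.~67, pp.~2293--2307, 2021.
\bibitem{XiaoOpt} S. Xiao, Y. Wang, D. Dong, and J. Zhang, ``Optimal and two-step adaptive quantum detector tomography,'' arXiv:2106.09255.
\bibitem{Zambrano} L. Zambrano, S. Ramos-Calderer, and R. Kueng, ``Fast quantum measurement tomography with optimal error bounds,'' arXiv:2507.04500.
\bibitem{Heinosaari} T. Heinosaari, L. Mazzarella, and M.~M. Wolf, ``Quantum tomography under prior information,'' arXiv:1109.5478.
\bibitem{Baldwin} C.~H. Baldwin, I.~H. Deutsch, and A. Kalev, ``Strictly-complete measurements for bounded-rank quantum-state tomography,'' arXiv:1605.02109.
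\bibitem{Xiao} S. Xiao, Y. Wang, J. Zhang, D. Dong, S. Yokoyama, I.~R. Petersen, and H. Yonezawa, ``On the regularization and optimization in quantum detector tomography,'' arXiv:2207.10327.
\bibitem{Chen} T. Chen, H. Ohlsson, and L. Ljung, ``On the estimation of transfer functions, regularizations and Gaussian processes---Revisited,'' \emph{Automatica}, vol.~48, pp.~1525--1535, 2012.
\bibitem{HM} A. Hinrichs and C. Michels, ``Approximation numbers of inclusions between Schatten classes,'' \emph{Rend. Circ. Mat. Palermo (2) Suppl.}, no.~76, pp.~395--411, 2005.
\bibitem{HPV} A. Hinrichs, J. Prochno, and J. Vyb\'iral, ``Gelfand numbers of embeddings of Schatten classes,'' arXiv:2011.06554.
\bibitem{PS} J. Prochno and M. Strzelecki, ``Approximation, Gelfand, and Kolmogorov numbers of Schatten class embeddings,'' arXiv:2103.13050.
\bibitem{EG} P. Erd\H{o}s and T. Gallai, ``On maximal paths and circuits of graphs,'' \emph{Acta Math. Acad. Sci. Hungar.}, vol.~10, pp.~337--356, 1959.
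\bibitem{Meshulam} R. Meshulam, ``On two extremal matrix problems,'' \emph{Linear Algebra Appl.}, vol.~114/115, pp.~261--271, 1989.
\bibitem{LR} R. Loewy and N. Radwan, ``Spaces of symmetric matrices of bounded rank,'' \emph{Linear Algebra Appl.}, vol.~197/198, pp.~189--215, 1994.
\bibitem{Meckes} E.~S. Meckes and M.~W. Meckes, ``Spectral measures of powers of random matrices,'' \emph{Electron. Commun. Probab.}, vol.~18, no.~78, 2013.
\bibitem{Pisier} G. Pisier, ``Grothendieck's theorem, past and present,'' \emph{Bull. Amer. Math. Soc.}, vol.~49, pp.~237--323, 2012.
\bibitem{BBvH} A.~S. Bandeira, M.~T. Boedihardjo, and R. van Handel, ``Matrix concentration inequalities and free probability,'' \emph{Invent. Math.}, vol.~234, pp.~419--487, 2023; arXiv:2108.06312.
\bibitem{Flanders} H. Flanders, ``On spaces of linear transformations with bounded rank,'' \emph{J. London Math. Soc.}, vol.~37, pp.~10--16, 1962.
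\end{thebibliography}

\end{document}
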